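# Active Covering in Few Rounds via Nearest-Neighbor Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active covering, a learner must query every positive example in a pool of size $n$. Bateni, Esfandiari, HosseinGhorban and Montaseri obtained expected excess query cost $O(n^{(D-1)/D}\log^{2/D}n)$ in $\mathbb R^D$. Their learner is fully sequential and needs a density with no sudden changes, and they asked whether this assumption can be avoided.

For $D\ge2$ we obtain cost $O(n^{(D-1)/D}\log^{1/D}n)$ with only $\lceil\log_2\log_2 n\rceil$ batches of queries. We replace their density and boundary assumptions by one weaker condition, which makes sense in any separable metric space. For learners that must stop on their own, this condition is essentially necessary, distribution by distribution. We also determine the minimax cost for every fixed number $R\ge2$ of rounds. It is $\Theta\big((n\log^{1/D}n)^{a_R}\big)$, where $a_R=(1-1/D)/(1-D^{-R})$. Finally, we show that deleting the density assumption while keeping the earlier boundary assumption makes the worst-case cost linear.

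## KEYWORDS

Active Covering, Batch Active Learning, Nearest Neighbors.

## 1 INTRODUCTION

In fraud review and medical screening, each label has a price and every positive case has to be found. Labels also tend to arrive in batches, since a crowdsourcing job or a laboratory run takes time. A covering algorithm should therefore make few needless queries and wait for answers only a few times.

Jiang and Rostamizadeh [8] introduced active covering and analyzed two learners. The first labels a random sample and then fixes an ordering of the other examples, at excess cost $\tilde O(n^{D/(D+1)})$. The second revises its ordering after each answer, at excess cost $\tilde O(n^{(D-1)/D})$. Their analysis needs global bounds on the densities. Bateni et al. [2] reached the same rates with the density-adjusted learners DANA and DAA, assuming instead that the density changes by a bounded factor on balls of small probability. Their main theorem [2, Theorem 6] concerns DAA, and its proof gives expected cost $O(n^{(D-1)/D}\log^{2/D}n)$. To our knowledge these are the best published guarantees.

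Two limitations remain. The better rate uses $\Theta(n)$ rounds of interaction. The assumption of [2] also excludes densities that vanish or blow up next to the positive examples, as well as data on a lower-dimensional set.

We address both with one rule. Split the pool into blocks of rapidly growing size, and query an example only if each of its neighborhoods in the previous block holds enough positives. The rule uses only the order of distances, so no density enters the algorithm or its analysis.

### 1.1 Problem Setting

The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., with $X_i$ in a separable metric space and $Y_i\in\{0,1\}$. The learner sees all $X_i$ and may query labels. We write $\mathcal P=p\mathcal P_++(1-p)\mathcal P_-$ for the law of $X_i$, where $p=\Pr(Y_i=1)\in(0,1)$. The support of $\mathcal P_+$ is $\mathcal X_+$. Balls $B(x,r)$ are closed, and $\log$ is the natural logarithm.

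**Definition 1 (Rounds and Cost).** *An $R$-round learner $A$ submits a batch of queries in each of rounds $1,\dots,R-1$, and an ordering of the remaining examples in round $R$. Each choice, including the batch size, may depend on the pool, earlier answers and private randomness. Queries are charged until all positives are labeled, and a batch that has begun is charged in full. If $Q_A$ queries are charged, the excess query cost is*
$$C_A=Q_A-|\{i:X_i\in\mathcal X_+\}|.$$

This is the cost used in [2, 8]. DANA has two rounds, and DAA has up to $n$. A query outside $\mathcal X_+$ is *wasted*. A *halting* learner submits a batch in its last round too, and then stops without being told whether positives remain. To define its excess cost, we append the examples it skipped in any order.

For comparison we restate Assumptions 2–4 of [2]. They concern a density $f$ on $\mathbb R^D$. Let $v_D$ be the volume of the unit ball, and let $\lambda_x,\mu_x$ be the minimum and maximum of $f$ on the ball of mass $\phi_0$ around $x$.

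- **(S2)** $\mathcal X_+$ is compact with finitely many components, and $\mathcal P_+(B)\ge C_+\mathcal P(B)$ for all balls $B$ centered in $\mathcal X_+$ with $\mathcal P(B)\le\phi_0$.
- **(S3)** $\lambda_x\ge\alpha\mu_x$ for $x\in\mathcal X_+$.
- **(S4)** $\mathcal P_-\big(\bigcup_{x\in\mathcal X_+}B(x,(\phi/(\mu_xv_D))^{1/D})\setminus\mathcal X_+\big)\le C_{\mathcal X_+}\phi^{1/D}$ for $\phi\le\phi_0$.

We have relaxed them in two ways. We impose (S3) only on $\mathcal X_+$. We also remove $\mathcal X_+$ from the union in (S4), so that the classes may overlap as in [8].

Our own assumptions use ranks. As in [4], distance ties are broken by independent tags $\xi_i$ that are uniform on $[0,1]$. For a point $x$, put
$$U_x(X_i)=\mathcal P\{y:d(x,y)<d(x,X_i)\}+\xi_i\,\mathcal P\{y:d(x,y)=d(x,X_i)\}.$$
This variable is uniform on $[0,1]$, and almost surely it sorts the examples by distance from $x$. Define
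$$\pi_x(\phi)=\Pr\big(U_x(X_1)\le\phi,\ Y_1=1\big).$$
For every ball $B$ around $x$ we have $\pi_x(\mathcal P(B))=p\mathcal P_+(B)$. Between the open and closed balls of a given radius, $\pi_x$ interpolates linearly.

The first assumption says that no positive example is isolated.

**Assumption 2.** *There is $\theta\in(0,1/2]$ such that $p\mathcal P_+(B)\ge\theta\mathcal P(B)$ for all balls $B$ centered in $\mathcal X_+$. Equivalently, $\pi_x(\phi)\ge\theta\phi$ for all $x\in\mathcal X_+$ and $\phi\in[0,1]$.*

The second says that few points outside $\mathcal X_+$ resemble positives at all scales above $\phi$. Let
$$G_\tau(\phi)=\{x:\pi_x(\psi)\ge\tau\psi\text{ for all }\psi\in[\phi,1]\}.$$
This set grows with $\phi$ and shrinks with $\tau$.

**Assumption 3.** *There are $\tau\in(0,\theta)$, $L\ge1$ and $\beta\in(0,1]$ such that $\mathcal P(G_\tau(\phi)\setminus\mathcal X_+)\le L\phi^\beta$ for all $\phi\in(0,1]$.*

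We do not assume compactness, connectivity or the existence of a density. The next lemma, proved in Appendix A, relates our setting to the earlier ones.

**Lemma 4.** *Suppose $\mathcal P$ has a density on $\mathbb R^D$.*

1. *(S2) implies Assumption 2 with $\theta=\min\{1/2,\,pC_+\phi_0\}$.*
2. *(S3) and (S4) imply Assumption 3 with $\beta=1/D$, for every $\tau>0$ and with $L$ independent of $\tau$.*
3. *The conclusion of part 2 also holds if $D\ge2$, $\mathcal X_+$ is compact, $\mathcal P_-$ has a bounded density, and $\mathrm{Vol}\{x:0<d(x,\mathcal X_+)\le r\}=O(r)$ for $r\le1$.*

Part 3 covers the boundary conditions used in [8]. It lets $f$ vanish or jump by arbitrary factors.

### 1.2 Our Contributions

Throughout, set
$$s_0=0,\qquad s_j=1+\beta s_{j-1}=1+\beta+\dots+\beta^{j-1},\qquad a_R=1/s_R.$$
For $\beta=1/D$ we have $a_2=D/(D+1)$, and $a_R$ decreases to $(D-1)/D$.

Our main result concerns the *Rank-Tested (RT) learner* of Section 2.

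**Theorem 5.** *Let $\gamma=(\theta-\tau)/3$ and $k=\lceil10\gamma^{-2}\log(4n^3)\rceil$. Under Assumption 2, RT halts after $R$ batches, and it has labeled all positives with probability at least $1-1/n$. If Assumption 3 also holds, then*
$$\mathbb E[C_{RT}]\le4L\min\Big\{R,\frac2{1-\beta}\Big\}\,k^{1-a_R}n^{a_R}+1.$$
*If $n\ge4$ and RT uses $R=\lceil\log_2\log_2n\rceil$ with the block sizes for exponent $1/2$, then for every true exponent $\beta\le1/2$,*
$$\mathbb E[C_{RT}]\le32L\,k^\beta n^{1-\beta}+1.$$
*Both bounds also hold for the expected number of wasted queries.*

By Lemma 4, under the hypotheses of [2, Theorem 6] with $D\ge2$, the second bound is $O(n^{(D-1)/D}\log^{1/D}n)$. The learner is given neither $f$ nor $D$. The power of $n$ is the same as in [2]. The gains are in the hypotheses, the number of rounds and the logarithmic factor.

**Remark 6.** *In the settings of Lemma 4, the learner need not know $\theta$ either. Taking $\theta=2\tau=1/\log\log n$ is valid for large $n$ and multiplies the second bound by $O((\log\log n)^{2/D})$.*

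For fixed $R\ge3$, the *Multi-Track (MT) learner* of Section 3 has a smaller logarithmic factor.

**Theorem 7.** *Fix $R\ge2$. Under Assumptions 2 and 3 and for large $n$, MT halts after $R$ batches, labels all positives with probability at least $1-1/n$, and satisfies*
$$\mathbb E[C_{MT}]=O\big((n\log^\beta n)^{a_R}\big).$$
*The constants depend only on $R,\theta,\tau,L,\beta$.*

Section 4 shows that this is optimal up to a constant factor, even for a known uniform density.

**Theorem 8.** *Let $D\ge2$ and $\beta=1/D$. There is $c_D>0$ such that the following holds for large $n$ and all $R\ge2$ with $D^R\le\log n/(3\log\log n)$. Every $R$-round learner $A$ has an instance on which*
$$\mathbb E[C_A]\ge\frac{c_D}{R2^R}\,(n\log^\beta n)^{a_R}.$$
*Here $\mathcal P$ is uniform on a cube, $\mathcal X_+$ is connected, $p\ge4^{-D}/2$, and (S2)–(S4) hold with constants depending only on $D$. With the logarithm removed, the bound holds for deterministic labels.*

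It follows that the number of rounds needed for cost $\tilde O(n^{(D-1)/D})$ is
$$R^*\pm O(1),\qquad R^*=\log_D\frac{\log n}{\log\log n}.$$
Indeed, $\beta^R/2\le a_R-(1-\beta)\le\beta^R$, so $\lceil R^*\rceil$ rounds suffice by Theorem 5. If $R\le R^*-\log_Dz$ with $z\ge3$, then $R2^R\le\log n$ and Theorem 8 gives cost $\Omega(n^{1-\beta}\log^{z/2-1}n)$.

Section 5 shows that Assumption 3 is close to necessary for each individual distribution.

**Theorem 9.** *Suppose a halting learner, with any number of rounds, labels all positives with probability at least $1-\delta$ on every distribution satisfying Assumption 2 with a given $\theta$. Then on every such distribution its expected number of wasted queries is at least*
$$(1-e\delta)\,n\,\mathcal P\big(G_\theta(1/n)\setminus\mathcal X_+\big).$$

So if such learners, with $\delta\le1/4$, waste $O(n^{1-\beta})$ queries on a fixed distribution, then $\mathcal P(G_\theta(\phi)\setminus\mathcal X_+)=O(\phi^\beta)$. Theorem 5 is the converse, up to logarithms and an arbitrarily small gap between $\tau$ and $\theta$.

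Our last result completes the answer to the question in [2]: a change of boundary condition is unavoidable. It is proved in Appendix B.

**Theorem 10.** *Let $D\ge2$. For every large $n$ and every learner $A$, even a sequential one that knows $f$, there is an instance with $\mathbb E[C_A]=\Omega(n)$. The instance has deterministic labels, connected $\mathcal X_+$ and $p\ge1/2$, and it satisfies (S2) and (S4) with absolute constants.*

### 1.3 Preliminaries

A *block* is a set of examples whose indices are fixed in advance. Suppose some examples of a block $I$ are *marked*. A point $x$ *passes the test* $(I,k,\rho)$ if, for every integer $t\in[k,|I|]$, at least $\rho t$ of its $t$ nearest neighbors in $I$ are marked. If $|I|<k$, every point passes.

**Lemma 11.** *Fix $x$, $\gamma\in(0,1]$ and a block of size $m$. Let $Z_t$ count the positives among the $t$ nearest neighbors of $x$ in the block.*

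1. *For $1\le t\le m$, $\ \Pr\big(|Z_t-m\pi_x(t/m)|\ge\gamma t\big)\le4e^{-\gamma^2t/10}$.*
2. *Let $k\in[1/\gamma,m]$ be an integer, $\rho\in(0,1]$ and $x\notin G_\rho(k/m)$. Then $m\pi_x(t/m)\le(\rho+\gamma)t$ for some integer $t\in[k,m]$.*

*Proof.* Let $V$ count the examples with $U_x\le t/m$, and let $V'$ count the positives among them. These are binomial with means $t$ and $m\pi_x(t/m)\le t$. By Bernstein's inequality, each deviates from its mean by $\gamma t/2$ or more with probability at most $2e^{-\gamma^2t/10}$. Both $Z_t$ and $V'$ count positives in initial segments of the same order, so $|Z_t-V'|\le|V-t|$. This gives part 1.

For part 2, choose $\psi\in[k/m,1]$ with $\pi_x(\psi)<\rho\psi$ and let $t=\lfloor m\psi\rfloor$. Then $m\pi_x(t/m)\le\rho(t+1)\le(\rho+\gamma)t$. □

Given disjoint blocks, let $\mathcal E$ be the event that $|Z_t-m\pi_x(t/m)|<\gamma t$ for every example $x$, every block not containing it, and every $t$ with $10\gamma^{-2}\log(4n^3)\le t\le m$. There are at most $n^2$ such triples, and each example is independent of the other blocks. Hence
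$$\Pr(\mathcal E)\ge1-1/n.\tag{1}$$

### 1.4 Other Related Work

Refining a boundary in successive sampling stages goes back at least to Castro, Willett and Nowak [3], in regression. Our block sizes follow the grids used for batched bandits by Perchet et al. [10], Gao et al. [6], and Jiang and Ma [9], where doubly logarithmic round counts also arise. Active search [7] maximizes the number of positives found within a budget.

Measuring a boundary with balls of given probability is due to Chaudhuri and Dasgupta [4], and $G_\tau(\phi)\setminus\mathcal X_+$ is a one-sided relative of their effective boundary. Rittler and Chaudhuri [11] use the effective boundary in a two-stage classifier. Balsubramani et al. [1] examine many neighborhood sizes at once, as our test does.

The closest analysis is that of Dasgupta and Freund [5], who sample balls level by level in a metric space. They use a polynomial bound on the mass of a boundary region, and a query count of the form $k^\beta n^{1-\beta}$ appears in their work. Their goal is to infer Bayes labels. They do not treat covering or the trade-off with rounds.

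## 2 RANK-TESTED LEARNER

RT handles one block per round. The positives found in a block decide which examples of the next block are queried.

---
**Algorithm 1** Rank-Tested Learner (RT)

**Input** The pool, $R$, $\theta$, $\tau$ and an exponent $\beta$.

1. Set $\gamma,k$ as in Theorem 5, $b=(n/k)^{a_R}$, and $u_j=2^{j-R}b^{s_j}$ for $0\le j\le R$.
2. Let $I_0=\emptyset$. For $j=1,\dots,R$, let $I_j$ be the next $\lfloor ku_j\rfloor$ examples, or all remaining ones if there are fewer.
3. In round $j$, mark the positives found in $I_{j-1}$. Query every example of $I_j$ that passes $(I_{j-1},k,\theta-\gamma)$.
---

Since $ku_R=n$, the blocks exhaust the pool.

*Proof of Theorem 5.* Assume $\mathcal E$. We show by induction that all positives of $I_j$ are found. If this holds for $I_{j-1}$, its marked examples are exactly its positives. A positive $x\in I_j$ lies in $\mathcal X_+$ almost surely. Assumption 2 and $\mathcal E$ then give $Z_t>(\theta-\gamma)t$ for every tested $t$, so $x$ is queried. With (1), this proves the first claim.

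Now let $x\in I_j$ be queried, and put $m=|I_{j-1}|$. If $m\ge k$, then
$$x\in G_{\theta-3\gamma}(k/m).\tag{2}$$
Otherwise Lemma 11(2) gives a $t$ with $m\pi_x(t/m)\le(\theta-2\gamma)t$. Then $Z_t<(\theta-\gamma)t$, and $x$ fails the test.

When $m\ge k$ we have $m\ge ku_{j-1}/2$. By (2) and Assumption 3, the probability that $\mathcal E$ holds and a given example of $I_j$ is a wasted query is at most $2Lu_{j-1}^{-\beta}$. When $m<k$ we have $u_{j-1}<1$, so this bound holds trivially.

On $\mathcal E$ the excess cost is at most the number of wasted queries. Off $\mathcal E$ both are at most $n$. Both expectations are therefore at most
$$1+2Lk\sum_{j=1}^Ru_ju_{j-1}^{-\beta}.\tag{3}$$
From $s_j=1+\beta s_{j-1}$ we get $u_ju_{j-1}^{-\beta}=2^\beta b\,2^{-(1-\beta)(R-j)}$. Since $1-2^{-z}\ge z/2$ on $[0,1]$, the sum in (3) is at most $2b\min\{R,2/(1-\beta)\}$. This gives the first bound.

The second bound is trivial for $n<k$, so let $n\ge k$. Bound (3) holds with the true $\beta$ even when the $u_j$ are computed for exponent $1/2$. Since $u_{j-1}\le n/k$,
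$$\sum_ju_ju_{j-1}^{-\beta}\le(n/k)^{1/2-\beta}\sum_ju_ju_{j-1}^{-1/2}\le8b\,(n/k)^{1/2-\beta}.$$
For exponent $1/2$ we have $a_R\le1/2+2^{-R}$. As $2^R\ge\log_2n$, it follows that $b\le2(n/k)^{1/2}$. Substituting in (3) finishes the proof. □

## 3 MULTI-TRACK LEARNER

RT pays for $k\approx\log n$ in every round, because it never risks missing a positive. MT runs a small copy of RT for safety, together with several *tracks* that use larger blocks and smaller values of $k$. A track may skip a positive. Later tests therefore treat a skipped example as possibly positive unless the safe copy has ruled it out.

Let $\gamma=(\theta-\tau)/7$. Let $K=2^\Lambda$ be the least power of two that is at least $10\gamma^{-2}\log(4n^3)$. Put
$$T=(nK^\beta)^{a_R},\qquad m_{\ell,j}=\lfloor(T/4^\ell)^{s_j}\rfloor\quad(0\le\ell\le\Lambda,\ 1\le j\le R-1).$$
Take disjoint *track blocks* $I_{\ell,j}$ of size $m_{\ell,j}$ and *safe blocks* $I_j$ of size $m_{\Lambda,j}$. All other examples form the *remainder*.

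Because $R$ is fixed and $K=O(\log n)$, the blocks have total size $O(T^{s_{R-1}})=n^{1-\Omega(1)}$. For large $n$ each block has at least $K$ examples, and
$$K/m_{\Lambda,j}\le1/m_{0,j-1}\qquad(2\le j\le R-1).\tag{4}$$

After round $j$, a point is a *$j$-suspect* if it passes $(I_i,K,\theta-\gamma)$ for all $i\le j$, with the positives found so far marked. An example of $I_{\ell,j}$ is *open* if it was queried and is positive, or if it was not queried and is a $j$-suspect. We write $\mathsf T(\ell,j,k)$ for the test $(I_{\ell,j},k,\theta-4\gamma)$ with the open examples marked.

---
**Algorithm 2** Multi-Track Learner (MT)

**Input** The pool, $R$, $\theta$, $\tau$ and $\beta$.

1. In rounds $1,\dots,R-1$, apply step 3 of Algorithm 1 to the safe blocks, with $k=K$ and the present $\gamma$.
2. In round 1, also query all blocks $I_{\ell,1}$.
3. In round $j+1$, for $1\le j\le R-2$, also query each $j$-suspect in $I_{\ell,j+1}$ that passes $\mathsf T(i,j,2^i)$ for all $i\ge\ell$.
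4. In round $R$, query all unqueried $(R-1)$-suspects in track blocks. Also query each $(R-1)$-suspect in the remainder that passes $\mathsf T(i,R-1,K)$ for all $i$.
---

On $\mathcal E$, the argument of Section 2 gives three facts:

- All positives in safe blocks are found.
- Every other positive is a $j$-suspect for all $j$. In particular, every positive in a track block is open.
- Every example outside the safe blocks that is a $j$-suspect lies in $G_{\theta-3\gamma}(K/m_{\Lambda,j})$.

The next lemma shows that open negative examples rarely change the outcome of a test.

**Lemma 12.** *There is $C=C(\gamma)$ with the following property. Let $2^\ell\le k\le K$, and let $X$ be an example in the remainder or in a track block of round $j+1$. For $x\notin G_\tau(k/m_{\ell,j})$,*
$$\Pr\big(\mathcal E\text{ holds and }X\text{ passes }\mathsf T(\ell,j,k)\mid X=x\big)\le Ce^{-\gamma^22^\ell/10}.$$

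*Proof.* By enlarging $C$ we may assume $k\ge1/\gamma$. Lemma 11 gives a fixed $t\ge k$ such that $Z_t<(\theta-5\gamma)t$ in $I_{\ell,j}$, except with probability $4e^{-\gamma^2k/10}$. If this inequality holds and $x$ passes, at least $\gamma t$ of its $t$ nearest neighbors are open and negative. These are unqueried $j$-suspects. There are none for $j=1$, so let $j\ge2$.

Call a point $z$ *unlucky* if it lies in $G_{\theta-3\gamma}(K/m_{\Lambda,j})$ and, for some $i\ge\ell$, fails $(I_{i,j-1},2^i,\theta-4\gamma)$ with the true positives marked. On $\mathcal E$, every unqueried $j$-suspect in $I_{\ell,j}$ is unlucky. Indeed, it is also a $(j-1)$-suspect, so it failed a test in step 3, and that test marked all true positives.

By (4) and Lemma 11(1), any fixed $z$ is unlucky with probability at most
$$\sum_{i\ge\ell}\ \sum_{t'\ge2^i}4e^{-\gamma^2t'/10}\le C'e^{-\gamma^22^\ell/10}.$$
The unlucky set depends only on the blocks of round $j-1$, which are independent of $X$ and $I_{\ell,j}$. By Markov's inequality, the probability that $\gamma t$ of the $t$ neighbors are unlucky is at most $C'\gamma^{-1}e^{-\gamma^22^\ell/10}$. □

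*Proof of Theorem 7.* On $\mathcal E$, step 4 queries all positives skipped in track blocks. A positive in the remainder passes every $\mathsf T(i,R-1,K)$, because $Z_t>(\theta-\gamma)t$ for $t\ge K$ and all positives are open. So all positives are found. By (1), it remains to show that the expected waste on $\mathcal E$ is $O(T)$.

Round 1 makes $O(T)$ queries. By (2), safe block $j\ge2$ contributes at most $Lm_{\Lambda,j}(K/m_{\Lambda,j-1})^\beta=O(T)$.

Next consider an example that is queried only if it passes $\mathsf T(i,j,k_i)$ for all $i\ge\ell$, where either $k_i=2^i$ for all $i$ or $k_i=K$ for all $i$. Put $\phi_i=k_i/m_{i,j}$, so that $\phi_i\le\phi_{i+1}\le4^R\phi_i$. Split according to the first set $G_\tau(\phi_i)$, $i\ge\ell$, that contains the example, if there is one. By Lemma 12 and Assumption 3, it is a wasted query on $\mathcal E$ with probability at most
$$L\phi_\ell^\beta+\sum_{i=\ell}^{\Lambda-1}Ce^{-\gamma^22^i/10}L\phi_{i+1}^\beta+Ce^{-\gamma^2K/10}=O(\phi_\ell^\beta).$$

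In step 3, block $I_{\ell,j+1}$ therefore contributes
$$O\big(m_{\ell,j+1}(2^\ell/m_{\ell,j})^\beta\big)=O(T/2^\ell),$$
and these terms sum to $O(T)$. The remainder contributes $O\big(n(K/m_{0,R-1})^\beta\big)$. This is $O(T)$ because $nK^\beta=T^{1+\beta s_{R-1}}$.

Finally, consider the track blocks in step 4. They hold $n^{1-\Omega(1)}$ examples. Each is a wasted query on $\mathcal E$ with probability at most $L(K/m_{\Lambda,R-1})^\beta=O(K^{2R}T/n)$. Their contribution is $o(T)$. □

## 4 LOWER BOUND FOR R ROUNDS

We prove Theorem 8 with a random boundary that has $R$ scales. Within the allowed cost, a learner can resolve only about one scale per round.

**The scales.** An example in $\mathcal X_+$ will be positive independently with probability $\eta\in\{1/2,1\}$. Let $\kappa=\lfloor\frac14\log_2n\rfloor$ if $\eta=1/2$, and $\kappa=1$ if $\eta=1$. In this section $T=(n\kappa^\beta)^{a_R}$.

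Set $\kappa_j=1$ for $j\le R-2$ and $\kappa_{R-1}=\kappa$. For $0\le j\le R-1$, let $h_j$ be the largest power of two not exceeding $(\kappa_jT^{-s_j})^\beta$. Thus $h_0=1$. Since $a_R\ge1-\beta\ge\beta$, we have $T^{\beta^{R-1}}\ge n^{\beta^R}\ge\log^3n$. Hence, for $j\le R-2$,
$$\frac{h_j}{h_{j+1}}\ge2,\qquad\frac{h_{j+1}^D}{\kappa_{j+1}h_j}\le\frac2T,\qquad\frac T{2n}\le h_{R-1}\le\frac Tn.\tag{5}$$
Put $N=h_{R-1}^{1-D}$ and $M=nh_{R-1}^D/(2R4^D)$. For large $n$,
$$M\ge\frac{T^{\beta^{R-1}}}{2R8^D}\ge\log^2n,\qquad MN\ge\frac T{4^{D+1}R},\qquad(n/\kappa)^{1/3}\le N\le n.\tag{6}$$
The lower bound on $N$ uses $a_R\le D/(D+1)$, which gives $n/T\ge(n/\kappa)^{1/(D+1)}$.

**The instance.** Let $\mathcal P$ be uniform on $[-2,2]^D$. A *level-$j$ cell* is a dyadic cube of side $h_j$ in $[0,1]^{D-1}$. Each cell has a *box*, which is its product with an interval of length $h_j/R$. The root box is $[0,1]^{D-1}\times[0,1/R]$.

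For $j\le R-2$, cut each level-$j$ box into $h_j/h_{j+1}$ equal horizontal slabs and choose one uniformly. The boxes of the child cells are the parts of this slab above them. At level $R-1$, call the upper half of each box its *cap*, and let a fair bit declare the cap *full* or *empty*. All choices are independent.

On a last-level cell $\sigma$, let $g=g_\sigma$ be the height of the top of its box if the cap is full, and of the middle otherwise. Define $\mathcal X_+=\bigcup_\sigma\bar\sigma\times[-1,g_\sigma]$. There are $N$ caps, and each contains $M$ examples in expectation.

**Lemma 13.** *Every such instance has connected $\mathcal X_+$ and $p\ge4^{-D}/2$, and satisfies (S2)–(S4) with constants depending only on $D$.*

*Proof.* The first two claims follow from $[0,1]^{D-1}\times[-1,0]\subseteq\mathcal X_+$. Take $\phi_0=4^{-D}v_D$. Unit balls centered in $\mathcal X_+$ lie inside the cube, so (S3) holds with $\alpha=1$. Write $g=\sum_{j=0}^{R-1}g_j$, where $g_j$ is constant on level-$j$ cells and has values in $[0,h_j/R]$.

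For (S2), take $(z,t)\in\bar\sigma\times[-1,g_\sigma]$ and $0<r\le1$. Let $s$ be the largest power of two not exceeding $r/(D+3)$. Choose a closed dyadic cube $Q\ni z$ of side $s$ that contains $\bar\sigma$ or is contained in it. Only terms with $h_j<s$ vary inside $Q$, so $g\ge g_\sigma-s$ there. Thus $\mathcal X_+$ contains $Q\times[t-2s,t-s]$ if $t-2s\ge-1$, and $Q\times[t,t+s]$ otherwise. This cube lies in $B((z,t),r)$ and has volume at least $(r/(2D+6))^D$. Since $\mathcal P_+$ is uniform on $\mathcal X_+$, (S2) follows.

For (S4), note that $1-p\ge1/2$. It therefore suffices to show that the points outside $\mathcal X_+$ within distance $r\le1$ of it have volume $O_D(r)$. Points below height $-1$, or whose projection is within $r$ of the boundary of $[0,1]^{D-1}$, contribute $O_D(r)$. Any other such point $(z,t)$ satisfies
$$g(z)<t\le r+\sup_{|z'-z|\le r}g(z').$$
The difference $\sup_{|z'-z|\le r}g_j(z')-g_j(z)$ is at most $h_j/R$, and it vanishes outside a set of measure $2Dr/h_j$. Summing over the $R$ levels bounds the remaining volume by $(2D+1)r$. □

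*Proof of Theorem 8.* We average over the random instance. For the analysis, let the learner continue through the whole pool after charging ends. Let $W$ be the number of charged wasted queries, and put $w=\mathbb EW+1$.

**Reduction to waste.** The cost $C_A$ equals $W$ minus the number of uncharged examples in $\mathcal X_+$. Fix the instance, the pool and the learner's randomness. The labels of the examples in $\mathcal X_+$, read in query order, are independent Bernoulli($\eta$) variables. The uncharged ones belong to the final run of zeros, whose expected length is at most 1. Hence $\mathbb EC_A\ge\mathbb EW-1$, and it suffices to prove $w=\Omega(T/(R2^R))$.

Let $\mathcal F_1$ be the event that every cap contains at least $M/2$ examples. Let $\mathcal F_2$ be the event that the lower half of every last-level box contains a positive. By (6) and Chernoff's bound, each fails with probability at most $Ne^{-M/8}\le1/n$.

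**The first $R-1$ rounds.** Call the root *light*. Call a cell of level $j\ge1$ light if its parent is light and its box receives fewer than $\kappa_j$ queries in round $j$. For $j\le R-2$, the box of a light cell receives no query in rounds $1,\dots,j$. Let $q_j$ be the expected fraction of light cells at level $j$.

Fix a cell $\sigma$ at level $j\le R-2$. Condition on all randomness except the slab choices and bits at $\sigma$ and its descendants. Those choices affect labels only inside the box of $\sigma$. So the conditioning determines whether $\sigma$ is light, and if it is, it also determines the batch of round $j+1$. The slab chosen at $\sigma$ is still uniform.

For light $\sigma$, let $y_\sigma$ count the queries of that batch in the upper half of its box. Set $y_\sigma=0$ otherwise. With conditional probability $1/2$ the slab is in the lower half, and then all $y_\sigma$ queries are wasted. On $\mathcal F_2$ a light box contains an unlabeled positive, so the batch is charged. Thus
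$$\tfrac12\,\mathbb E\sum_\sigma y_\sigma\le\mathbb EW+n\Pr(\mathcal F_2^c)\le w.$$

If the chosen slab receives $y$ queries, at most $y/\kappa_{j+1}$ children fail to be light. Sum over the slabs in the upper half. The conditional expected number of light children of a light $\sigma$ is then at least
$$\frac12\Big(\frac{h_j}{h_{j+1}}\Big)^{D-1}-\frac{h_{j+1}}{h_j}\cdot\frac{y_\sigma}{\kappa_{j+1}}.$$
Summing over $\sigma$, multiplying by $h_{j+1}^{D-1}$ and using (5) gives $q_{j+1}\ge q_j/2-4w/T$. Hence $q_{R-1}\ge2^{1-R}-8w/T$. If $w>T/2^{R+3}$ we are done, so assume $q_{R-1}\ge2^{-R}$.

**The last round.** Call a cap *quiet* if it received fewer than $\kappa$ queries in the first $R-1$ rounds and all of them were negative. Let $\nu$ be the number of quiet caps. An empty cap of a light cell is quiet. Applying the conditioning above to the parent shows that the lightness of a last-level cell is independent of its bit. So $\mathbb E\nu\ge2^{-R-1}N$.

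Now condition on the pool, the learner's randomness, all slab choices, and the answers of the first $R-1$ rounds. This fixes $\nu$, the final ordering and whether $\mathcal F_1$ holds. The answers impose a separate constraint on each cap, so the caps remain independent. A quiet cap with $i<\kappa$ queries is full with probability
$$\frac{(1-\eta)^i}{1+(1-\eta)^i}\in[2^{-\kappa},1/2],$$
where $0^0=1$.

Suppose $\mathcal F_1$ holds and $\nu\ge2^{\kappa+1}$. Every quiet cap has an unqueried example, since $M/2\ge\kappa$. Sort the quiet caps by the position of their last example in the ordering. Call the final $2^{\kappa+1}$ caps *late* and the others *early*.

The last example of a late cap is positive with probability at least $2^{-\kappa-1}$. So with probability at least $1/2$, one of these examples is positive. In that case every example of every early cap is charged. Independently of this event, each early cap is empty with probability at least $1/2$. The conditional expectation of $W$ is therefore at least $\frac M8(\nu-2^{\kappa+1})$. This also holds trivially when $\nu<2^{\kappa+1}$.

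Since $N\Pr(\mathcal F_1^c)\le1$, for large $n$ we obtain
$$\mathbb EW\ge\frac M8\big(2^{-R-1}N-1-2^{\kappa+1}\big)\ge2^{-R-5}MN=\Omega\Big(\frac T{R2^R}\Big).$$
Here we used (6), $2^\kappa\le n^{1/4}$ and $2^R\le\log n$. Some instance attains at least the average cost. Taking $\eta=1/2$ and $\eta=1$ gives the two claims. □

## 5 NECESSITY OF THE BOUNDARY CONDITION

Any point of $G_\theta(1/n)$ can be made positive without violating Assumption 2. A halting learner therefore cannot safely skip such points.

*Proof of Theorem 9.* Let $P$ be the joint law of an example and its label. Put $H=G_\theta(1/n)\setminus\mathcal X_+$, and assume $\mathcal P(H)>0$. For $x\in H$, let $P_x$ draw from $P$ with probability $1-1/n$ and return $(x,1)$ otherwise.

We check that $P_x$ satisfies Assumption 2. Its positive support is $\mathcal X_+\cup\{x\}$. Adding positive mass cannot lower the positive fraction of a ball. This handles balls centered in $\mathcal X_+$. Since $x\in G_\theta(1/n)$, it also handles balls around $x$ of $\mathcal P$-mass at least $1/n$. In any other ball around $x$, the atom carries at least half of the mass.

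Draw $x$ from $\mathcal P(\cdot\mid H)$, and then draw the pool from $P_x$. For each $i$, example $i$ alone comes from the added atom with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Given this, the data are distributed as a sample from $P$ conditioned on $X_i\in H$, with $Y_i$ changed to 1. Changing $Y_i$ does not affect whether example $i$ is queried. Therefore
$$\delta\ge\frac1{en}\sum_{i=1}^n\Pr\nolimits_P(i\text{ is not queried}\mid X_i\in H)=\frac1e\left(1-\frac{\mathbb E_P[\text{number of queries in }H]}{n\mathcal P(H)}\right).$$
Every query in $H$ is wasted under $P$, and the theorem follows. □

## 6 CONCLUSION

The rate of DAA can be reached with doubly logarithmically many batches and without regularity of the density. For halting learners, the achievable exponent is governed by the mass of points outside $\mathcal X_+$ that resemble positives at every observable scale. For each fixed $R\ge2$ and $D\ge2$, our upper and lower bounds agree up to constants.

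When $R$ grows with $n$, or when labels are deterministic, the bounds agree only up to logarithmic factors. We have not evaluated the learners experimentally.

## A PROOF OF LEMMA 4

**Part 1.** Balls of mass at most $\phi_0$ are covered by (S2). A heavier ball $B$ contains a concentric ball of mass exactly $\phi_0$, so $p\mathcal P_+(B)\ge pC_+\phi_0\ge\theta\mathcal P(B)$.

For the other parts, write $d(x)=d(x,\mathcal X_+)$ and
$$H_\phi=\{x\notin\mathcal X_+:\mathcal P(B(x,d(x)))\le\phi\}.$$
If $x\notin\mathcal X_+\cup H_\phi$, then $\pi_x(\phi)=0$. Hence $G_\tau(\phi)\setminus\mathcal X_+\subseteq H_\phi$ for every $\tau>0$. It suffices to show $\mathcal P(H_\phi)=O(\phi^{1/D})$.

**Part 2.** By enlarging $L$ we may assume $\phi<\alpha2^{-D}\phi_0$. Let $x\in H_\phi$, and let $y$ be a nearest point of $\mathcal X_+$. Let $r_y$ be the radius of the ball of mass $\phi_0$ around $y$, and put $s=\min\{d(x),r_y\}$.

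Consider the ball whose diameter is the segment of length $s$ from $y$ toward $x$. It lies in both $B(x,d(x))$ and $B(y,r_y)$, so (S3) gives
$$\phi\ge\alpha\mu_yv_D(s/2)^D.$$
Since $\mu_yv_Dr_y^D\ge\phi_0$, this rules out $s=r_y$. Thus $d(x)\le(\phi'/(\mu_yv_D))^{1/D}$ with $\phi'=2^D\phi/\alpha<\phi_0$. By (S4), $\mathcal P(H_\phi)\le2C_{\mathcal X_+}(\phi/\alpha)^{1/D}$.

**Part 3.** Translate so that $0\in\mathcal X_+\subseteq B(0,r_0)$ with $r_0\ge1$. With a larger constant, the volume bound extends to $r\le6r_0$. The points with $0<d(x)\le\phi^{1/D}$ have mass $O(\phi^{1/D})$.

Next take $r=2^i\phi^{1/D}\le2r_0$ with $i\ge0$, and a grid of cubes of diameter $r$. Suppose a cube contains some $x\in H_\phi$ with $r<d(x)\le2r$. The cube lies in $B(x,d(x))$, so its mass is at most $\phi$. It also lies in $\{0<d\le3r\}$, so there are $O(r^{1-D})$ such cubes. Since $D\ge2$, summing over $i$ gives mass $O(\phi\cdot\phi^{(1-D)/D})=O(\phi^{1/D})$.

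The remaining points have $|x|>2r_0$, and we use Stone's cone argument [12]. Partition the unit sphere into $O_D(1)$ sets of diameter at most $1/2$. If the directions of $x$ and $x'$ lie in the same set and $2r_0\le|x'|\le|x|$, then
$$|x-x'|\le|x|-|x'|/2\le|x|-r_0\le d(x).$$
So for $x\in H_\phi$, the part of its cone with norm in $[2r_0,|x|]$ has mass at most $\phi$. Taking the supremum of $|x|$ over such $x$ shows that each cone contributes at most $\phi$. □

## B PROOF OF THEOREM 10

We place $n$ candidate clusters on a line, and positive mass inside a parabola above it. Points inside the parabola reach a heavy positive cluster before they reach any candidate. Each candidate sees positives at least as often as it sees other candidates. This allows any one candidate to be positive.

**The instance.** All points named below lie in the plane of the first two coordinates. Let $t_1=10$ and $t_{j+1}=t_j^5$. For $j\le n$ define
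$$o=(0,2),\qquad y_j=(t_j,0),\qquad z_j=(t_j+2,t_j^2).$$
The *blob* at a point is the ball of radius $1/4$ around it. Let $\Pi$ be the convex hull of $o$, all $z_j$ and all $(t_j,t_j^2)$. Let $\Gamma$ be the closed $1/4$-neighborhood of $\Pi$ in $\mathbb R^D$. Let $\Gamma_j$ be the closed $1/4$-neighborhood of the segment from $y_j$ to $(t_j,t_j^2)$.

Spread mass $1/4$ uniformly on the blob at $o$, and mass $1/(4n)$ uniformly on the blob at each $y_j$ and each $z_j$. The remaining mass $1/4$ is *filler*. Its density is proportional to $1$ on $\Gamma$ and to $\epsilon^{n+1-j}$ on $\Gamma_j\setminus\Gamma$, where $\epsilon>0$ is sufficiently small in terms of $n$ and $D$.

Choose $J\in\{1,\dots,n\}$ uniformly, and label exactly the points of $\Gamma\cup\Gamma_J$ positive. Then $\mathcal X_+=\Gamma\cup\Gamma_J$ is compact and connected, and $f$ does not depend on $J$. Also $p\ge1/2$, and $1-p\ge1/5$ for $n\ge5$.

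Take $\phi_0=1/5$. Below, $B$ is any ball centered in $\mathcal X_+$ with mass at most $\phi\le\phi_0$. Such a ball cannot contain the blob at $o$.

**Negative blobs.** Suppose the center of $B$ is within $1/4$ of a point $x$, and $B$ meets the blob at $y_j$. By the triangle inequality, $B$ contains the blob at every point $z$ with $|x-z|\le|x-y_j|-1$.

Every $x=(a,b)\in\Pi$ satisfies $a^2+3\le2b$, because this condition is convex and holds at the generating points. Equivalently, $|x-o|\le b-1$. Since $b\le|x-y_j|$, a ball $B$ centered in $\Gamma$ meets no negative blob.

Now let the center be within $1/4$ of $x=(t_J,b)$, where $0\le b\le t_J^2$. For $j>J$ we have $t_j-t_J\ge|x-o|+1$, so $B$ misses all of $\Gamma_j$. For $j<J$,
$$|x-y_j|^2-|x-z_j|^2=4(t_J-t_j)-4+2bt_j^2-t_j^4\ \ge\ 2(t_J-t_j)+2b\ \ge\ 2|x-y_j|.$$
Hence $|x-z_j|\le|x-y_j|-1$. Moreover, $|x-y_j|$ decreases in $j$ for $j<J$. So if $B$ meets the blob at $y_j$, it contains the blobs at $z_j,\dots,z_{J-1}$, and therefore $(J-j)/(4n)\le\phi$.

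It follows that the negative blob mass in $B$ is at most the positive mass in $B$. The negative blob mass in the union of all such balls is at most $\phi$.

**Negative filler.** Here $c_n,C_n>0$ do not depend on $\epsilon$. Since $\Gamma$ is a convex body, a ball of radius $r$ centered in $\Gamma$ has positive mass at least $c_n\min\{r,1\}^D$. Its negative filler mass is at most $\epsilon C_n\min\{r,1\}^D$. The whole $r$-neighborhood of $\Gamma$ has negative filler mass at most $\epsilon C_n\min\{r,1\}$. For small $\epsilon$, each $B$ centered in $\Gamma$ therefore has no more negative filler mass than positive mass. The union of these balls has negative filler mass at most $\epsilon C_n(\phi/c_n)^{1/D}\le\phi^{1/D}$.

A ball $B$ centered in $\Gamma_J$ can meet negative filler only in $\bigcup_{j<J}\Gamma_j\setminus\Gamma$. If it does, its radius exceeds 1, so it contains a ball of radius $1/4$ inside $\Gamma_J$. For small $\epsilon$, the mass of that ball exceeds the total filler mass of $\bigcup_{j<J}\Gamma_j\setminus\Gamma$. This total is then at most the positive mass of $B$, and hence at most $\phi$.

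Combining the cases, at least a third of the mass of each $B$ is positive. So (S2) holds with $C_+=1/3$. The union of all the balls $B$ has negative mass at most $3\phi^{1/D}$. Each ball in (S4) lies inside the ball that defines $\mu_x$, so it has mass at most $\phi$. Thus (S4) holds with $C_{\mathcal X_+}=15$.

**The cost.** The pool is independent of $J$. Fix the pool and the learner's randomness, and let $V$ of the disjoint sets $\Gamma_j\setminus\Gamma$ contain an example. Run the learner through the pool with label 1 on $\Gamma$ and label 0 elsewhere. Rank these $V$ sets by their first query.

If $\Gamma_J\setminus\Gamma$ has rank $i$, the true run agrees with this run up to that query. It is therefore charged for at least $i-1$ negative examples. Labels are deterministic, so $C_A$ is exactly the number of charged negatives. Since $\mathbb EV\ge n(1-e^{-1/4})\ge n/5$, Jensen's inequality gives
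$$\mathbb E[C_A]\ge\frac{\mathbb E[V(V-1)]}{2n}=\Omega(n).$$
Some value of $J$ attains at least this average. □
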